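# A short proof of asymptotic optimality for pooled shrinkage of multiple covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hu, Hu, Dong, Tong and Wang (2021) shrink the sample covariance matrices of equally sized normal samples towards their average. Their main theorem states that, under the Stein loss, the estimated shrinkage parameter approaches the optimal one almost surely as the number of groups grows, with the dimension $p$ and the degrees of freedom $n$ fixed and the group covariance matrices independent and identically distributed. We give a short, elementary proof. It needs only $n>p+1$ and first moments of the covariance matrices and their inverses, in place of $n>p+3$ and seventh moments. The key observation is that the estimated derivative of the risk is monotone in the shrinkage parameter, and that its nonlinear terms are bounded at each interior point. Short proofs of the companion results, for large samples with unequal covariance matrices and for the quadratic loss with $n>p+3$ and second moments, are also given.

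**Keywords** Covariance matrices · Joint estimation · Loewner order · Shrinkage parameter · Stein loss function · Strong consistency

## 1 Introduction

When data come from many small groups, the individual sample covariance matrices are noisy, while the pooled matrix hides the differences between groups. Convex combinations of the two were used in discriminant analysis by Friedman (1989) and Greene and Rayens (1989). Raninen and Ollila (2021) chose the weights by estimating the mean squared error. For scalar variances, Tong and Wang (2007) and Tong et al. (2012) studied optimal shrinkage under the Stein and quadratic losses. Hu et al. (2021) developed the corresponding theory for matrices.

Their setting is as follows. There are $G\ge2$ independent samples of size $n+1$, the $g$th from $N_p(\mu_g,\Sigma_g)$ with $\Sigma_g$ positive definite. The centred sums of squares and products $S_g$ are thus independent Wishart matrices $W_p(\Sigma_g,n)$. With $A_g=S_g/n$ and the pooled matrix $P=\sum_{g=1}^G A_g/G$, the estimators are
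$$
\widehat\Sigma_g=\alpha A_g+(1-\alpha)P,\qquad 0\le\alpha\le1 .
$$
Under the Stein loss, $\alpha$ is chosen as the zero of an unbiased estimator of the derivative of the risk. The main result of Hu et al. (2021), their Theorem 5, says that as $G\to\infty$ this estimator is uniformly consistent and the chosen $\alpha$ is asymptotically optimal.

The original proof, which is the only one we know, rests on five matrix lemmas and splits the error into five terms. These are controlled by norm bounds for matrix inverses, a uniform strong law, Hölder's inequality with seventh moments, and Klein's lemma. The Wielandt–Hoffman inequality then yields a uniform lower bound on the second derivative of the estimated risk, and equal covariance matrices are treated as a separate case.

In this paper we avoid all of these estimates. For a fixed $\alpha\in(0,1)$, the nonlinear part of the estimated derivative depends only on the traces $\operatorname{tr}(A_g\widehat\Sigma_g^{-1})$. These lie in $[0,p/\alpha]$ whatever the data. Replacing $P$ by its limit changes all of them by at most a common factor that tends to one. The ordinary strong law and bounded convergence therefore give pointwise convergence. At $\alpha=0$ and $\alpha=1$ everything is explicit, and monotonicity in $\alpha$ completes the proof.

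The last step is classical. Pointwise convergence of monotone functions to a continuous limit is uniform (Buchanan and Hildebrandt 1908; Pólya 1920), and the zeros of monotone estimating functions converge (Huber 1964; van der Vaart 1998, Lemma 5.10). Hjort and Pollard (1993) advocate convexity as a general way to shorten such proofs. The estimators, the finite-sample calculations and the identity in Lemma 1(b) below come from Hu et al. (2021); the identity appears in the proof of their Lemma 4. Our contribution is to use its boundedness and the Loewner order in place of perturbation bounds. No result of that paper is assumed.

Section 2 states the results, the main one being Theorem 2. Section 3 concludes, and Sect. 4 contains the proofs. The complete argument for the main theorem consists of Lemmas 1 and 2 and Sects. 4.1 and 4.2.

## 2 Joint estimation of the covariance matrices

We consider the loss functions
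$$
L_1(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\log\det(\widehat\Sigma\Sigma^{-1})-p,\qquad
L_2(\widehat\Sigma,\Sigma)=\operatorname{tr}\{(\widehat\Sigma\Sigma^{-1}-I)^2\}.
$$
Let $E_\Sigma$ denote expectation over the data with all the $\Sigma_g$ held fixed. For $j=1,2$, the average risk is
$$
R_j(\alpha)=\frac1G\sum_{g=1}^G E_\Sigma L_j(\widehat\Sigma_g,\Sigma_g),
$$
and $\alpha_j^*$ is its minimizer on $[0,1]$. When the $\Sigma_g$ are random, the model of Sect. 1 holds conditionally on them, and $E$ denotes the full expectation.

Throughout, $\|\cdot\|$ is the Frobenius norm, $\overline\Sigma=\sum_g\Sigma_g/G$, and $r=n-p-1>0$. For symmetric matrices, $A>0$ means that $A$ is positive definite, and $A\le B$ means that $B-A$ is positive semi-definite.

### 2.1 Optimal shrinkage under the Stein loss function

For $A,B>0$ and $\alpha\in[0,1]$, put
$$
h(\alpha,A,B)=\operatorname{tr}\big[(B-A)\{\alpha A+(1-\alpha)B\}^{-1}\big],
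$$
and define
$$
H_G(\alpha)=\frac1G\sum_{g=1}^G h(\alpha,A_g,P),\qquad
T_G=\frac1G\sum_{g=1}^G\operatorname{tr}(PA_g^{-1}),\qquad
\tau_G=\frac1G\sum_{g=1}^G\operatorname{tr}(\overline\Sigma\Sigma_g^{-1}).
$$
In this notation, the estimator of $R_1'$ proposed by Hu et al. (2021) is
$$
\widehat R_1'(\alpha)=p-\frac rnT_G-\frac{p(p+1)}{nG}+H_G(\alpha). \tag{1}
$$
Their estimator $\widehat\alpha_1^*$ is the zero of $\widehat R_1'$ if $\widehat R_1'(0)\le0$, and is $0$ otherwise. The first theorem recovers their Theorems 1 and 3.

**Theorem 1** *Fix $G\ge2$, $n>p+1$ and $\Sigma_1,\dots,\Sigma_G$. Then*

(a) *$R_1$ is finite and differentiable on $[0,1]$, with*
$$
R_1'(\alpha)=E_\Sigma\widehat R_1'(\alpha)=p-\tau_G+E_\Sigma H_G(\alpha); \tag{2}
$$

(b) *$R_1'$ and, almost surely, $\widehat R_1'$ are continuous, strictly increasing, and positive at $\alpha=1$;*

(c) *$R_1'(0)\le0$, with equality if and only if the $\Sigma_g$ are all equal.*

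The proof is in Sect. 4.1. For a continuous, strictly increasing function $f$ on $[0,1]$, let $z(f)$ be its zero if it has one. Set $z(f)=0$ if $f>0$ throughout, and $z(f)=1$ if $f<0$ throughout. Theorem 1 shows that both shrinkage parameters are well defined, with
$$
\alpha_1^*=z(R_1'),\qquad \widehat\alpha_1^*=z(\widehat R_1').
$$
We can now state the main theorem.

**Theorem 2** *Fix $n$ and $p$ with $n>p+1$. Let $\Sigma_1,\Sigma_2,\dots$ be i.i.d. positive definite matrices with $E\|\Sigma_1\|<\infty$ and $E\|\Sigma_1^{-1}\|<\infty$. Then, as $G\to\infty$,*
$$
\sup_{0\le\alpha\le1}\big|R_1'(\alpha)-\widehat R_1'(\alpha)\big|\xrightarrow{a.s.}0
\qquad\text{and}\qquad
\widehat\alpha_1^*-\alpha_1^*\xrightarrow{a.s.}0 .
$$
*More precisely, with $M=E\Sigma_1$, both derivatives converge uniformly on $[0,1]$, almost surely, to*
$$
\rho(\alpha)=p-\operatorname{tr}(M\,E\Sigma_1^{-1})+E\,h(\alpha,A_1,M),
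$$
*and both shrinkage parameters converge almost surely to $z(\rho)$.*

The proof is in Sect. 4.2. Theorem 2 contains Theorem 5 of Hu et al. (2021), which assumes $n>p+3$ and finite seventh moments of $\|\Sigma_1\|$, $\|\Sigma_1^{-1}\|$, $\|S_1\|$ and $\|S_1^{-1}\|$. The weaker hypothesis matters for small groups. Given $\Sigma_1$, a diagonal entry of $S_1^{-1}$ is a multiple of $1/\chi^2_{n-p+1}$, so a finite seventh moment of $\|S_1^{-1}\|$ already forces $n>p+13$.

The same method gives the large-sample results, Theorems 2 and 4 of that paper. The proof is in Sect. 4.3.

**Theorem 3** *Fix $G\ge2$, $p$ and $\Sigma_1,\dots,\Sigma_G$, and let $n\to\infty$.*

(a) *If the $\Sigma_g$ are not all equal, then $\alpha_1^*\to1$ and $\widehat\alpha_1^*\xrightarrow{a.s.}1$.*

(b) *If they are all equal, then $R_1\to0$ uniformly on $[0,1]$.*

### 2.2 Optimal shrinkage under the quadratic loss function

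Let $q=p(p+1)/n$ and $\gamma=1-1/G$. For $p\times p$ matrices, write
$$
v(X)=\operatorname{tr}(X^2)+(\operatorname{tr}X)^2,\qquad
w(B,Y)=\operatorname{tr}\{(I-rBY)^2\}-r\,v(BY).
$$
With the double sums running over ordered pairs, define
$$
\begin{aligned}
b&=\frac1G\sum_{g}\operatorname{tr}\{(I-\overline\Sigma\Sigma_g^{-1})^2\},&
a&=b+\gamma^2q+\frac1{nG^3}\sum_{k\ne g}v(\Sigma_k\Sigma_g^{-1}),\\
\widehat b&=\max\Big\{0,\frac1G\sum_{g}w(P,S_g^{-1})\Big\},&
\widehat a&=\widehat b+\gamma^2q+\frac{r^2}{n^3G^3}\sum_{k\ne g}v(S_kS_g^{-1}).
\end{aligned}
$$
The estimator of Hu et al. (2021) is $\widehat\alpha_2^*=\max\{0,1-\gamma q/\widehat a\}$. The next theorem includes their Theorems 9 and 10, and is proved in Sect. 4.4.

**Theorem 4** *Let $G\ge2$ and $n>p+3$. Then $\alpha_2^*=\max\{0,1-\gamma q/a\}$, and the following hold.*

(a) *If $n$ and $p$ are fixed and the $\Sigma_g$ are i.i.d. with $E\|\Sigma_1\|^2<\infty$ and $E\|\Sigma_1^{-1}\|^2<\infty$, then $\widehat\alpha_2^*-\alpha_2^*\xrightarrow{a.s.}0$ as $G\to\infty$.*

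(b) *If $G$, $p$ and the $\Sigma_g$ are fixed and the $\Sigma_g$ are not all equal, then $\alpha_2^*\to1$ and $\widehat\alpha_2^*\xrightarrow{a.s.}1$ as $n\to\infty$.*

## 3 Conclusion

Under the Stein loss, the asymptotic optimality of pooled shrinkage follows from the ordinary strong law, bounded convergence and monotonicity. Integrability is needed only to identify the limit of the pooled matrix and to handle the two endpoints of $[0,1]$, which is why first moments suffice. As in Hu et al. (2021), the dimension is fixed, the groups have equal sizes, and no rate of convergence is claimed.

## 4 Proofs

For Theorems 1 to 3 we need only the following facts about the Wishart distribution (Muirhead 1982, Chap. 3). When $n>p+1$, the matrix $A_g$ has a density on the positive definite matrices, and
$$
E_\Sigma A_g=\Sigma_g,\qquad E_\Sigma A_g^{-1}=\frac nr\,\Sigma_g^{-1}. \tag{3}
$$
We begin with two lemmas.

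**Lemma 1** *For $A,B>0$ and $\alpha\in[0,1]$, let $C=\alpha A+(1-\alpha)B$ and $u(\alpha,A,B)=\operatorname{tr}(AC^{-1})$.*

(a) *The function $h(\alpha,A,B)=-\partial_\alpha\log\det C$ is continuous and nondecreasing in $\alpha$, and is strictly increasing if $A\ne B$.*

(b) *We have $(1-\alpha)h=p-u$ and $0\le\alpha u\le p$. In particular, $|h|\le p/\{\alpha(1-\alpha)\}$ for $0<\alpha<1$.*

(c) *If $c\ge1$ and $c^{-1}B\le B'\le cB$, then $c^{-1}u(\alpha,A,B)\le u(\alpha,A,B')\le c\,u(\alpha,A,B)$.*

*Proof* (a) Since $\partial_\alpha C=A-B$, we have $-\partial_\alpha\log\det C=h$ and
$$
\partial_\alpha h=\operatorname{tr}\{(B-A)C^{-1}(B-A)C^{-1}\}=\|C^{-1/2}(B-A)C^{-1/2}\|^2 .
$$

(b) Multiply $(1-\alpha)(B-A)=C-A$ and $0\le\alpha A\le C$ by $C^{-1}$ and take traces.

(c) The matrix $\alpha A+(1-\alpha)B'$ lies between $c^{-1}C$ and $cC$, so its inverse lies between $c^{-1}C^{-1}$ and $cC^{-1}$. The map $X\mapsto\operatorname{tr}(AX)$ preserves this order. □

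**Lemma 2** *Let $f,f_1,f_2,\dots$ be continuous and strictly increasing on $[0,1]$. If $f_k\to f$ at every rational point of $[0,1]$, then $f_k\to f$ uniformly and $z(f_k)\to z(f)$.*

*Proof* For each integer $m\ge1$, monotonicity gives
$$
\sup_{[0,1]}|f_k-f|\le\max_{0\le j\le m}\big|f_k(\tfrac jm)-f(\tfrac jm)\big|+\max_{0\le j<m}\big\{f(\tfrac{j+1}m)-f(\tfrac jm)\big\}.
$$
Let $k\to\infty$ and then $m\to\infty$. Next, if $0\le t<z(f)$, then $f(t)<0$. Hence $f_k(t)<0$, and so $z(f_k)\ge t$, for all large $k$. In the same way, $z(f)<t\le1$ implies $z(f_k)\le t$ for all large $k$. □

### 4.1 Proof of Theorem 1

Almost surely $A_1\ne A_2$, so some $A_g$ differs from $P$. By Lemma 1(a), $H_G$ is then continuous and strictly increasing, and its end values are
$$
H_G(0)=0,\qquad H_G(1)=T_G-p. \tag{4}
$$
In $T_G=G^{-2}\sum_{k,g}\operatorname{tr}(A_kA_g^{-1})$, each term with $k=g$ equals $p$. Applying independence and (3) to the other terms gives
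$$
E_\Sigma T_G=\frac pG+\frac nr\Big(\tau_G-\frac pG\Big)=\frac nr\,\tau_G-\frac{p(p+1)}{rG}. \tag{5}
$$
This proves the second equality in (2). Since $0\le H_G\le T_G$, it also shows that $E_\Sigma H_G$ is finite and strictly increasing, and continuous by dominated convergence.

By Lemma 1(a), the derivative in $\alpha$ of the average loss $G^{-1}\sum_gL_1(\widehat\Sigma_g,\Sigma_g)$ is
$$
\frac1G\sum_{g=1}^G\operatorname{tr}\{(A_g-P)\Sigma_g^{-1}\}+H_G(\alpha),
$$
whose expectation is $p-\tau_G+E_\Sigma H_G(\alpha)$. The inequalities $0\le x-\log x-1\le x+x^{-1}-2$, applied to the eigenvalues of $A_g\Sigma_g^{-1}$, give with (3)
$$
0\le R_1(1)\le p(p+1)/r. \tag{6}
$$
Integrating the derivative over $[\alpha,1]$ and using Fubini's theorem now proves (a).

By (4), $T_G\ge p$ and $\widehat R_1'(1)=(p+1)(T_G-p/G)/n>0$. Taking expectations completes (b). Finally,
$$
R_1'(0)=p-\tau_G=\frac1G\sum_{g=1}^G\{h(0,\Sigma_g,\overline\Sigma)-h(1,\Sigma_g,\overline\Sigma)\},
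$$
so (c) follows from Lemma 1(a). □

### 4.2 Proof of Theorem 2

Put $\tau=\operatorname{tr}(M\,E\Sigma_1^{-1})$ and $H(\alpha)=E\,h(\alpha,A_1,M)$, so that $\rho=p-\tau+H$. The $A_g$ are i.i.d. By (3) and the bound $\|A\|\le\operatorname{tr}A$ for $A>0$, both $A_1$ and $A_1^{-1}$ are integrable. The strong law and (5) give, almost surely,
$$
P\to M>0,\qquad \tau_G\to\tau,\qquad T_G\to\frac nr\tau,\qquad E_\Sigma T_G\to\frac nr\tau. \tag{7}
$$

By Lemma 1(a), $h(\alpha,A_1,M)$ lies between its integrable end values $p-\operatorname{tr}(A_1M^{-1})$ and $\operatorname{tr}(MA_1^{-1})-p$. Hence $H$ is continuous on $[0,1]$, with $H(0)=0$ and $H(1)=n\tau/r-p$. It is strictly increasing because $A_1\ne M$ almost surely.

We claim that for each $\alpha\in[0,1]$,
$$
H_G(\alpha)\xrightarrow{a.s.}H(\alpha)\qquad\text{and}\qquad E_\Sigma H_G(\alpha)\xrightarrow{a.s.}H(\alpha). \tag{8}
$$
For $\alpha=0$ and $\alpha=1$, this follows from (4) and (7).

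Now fix $0<\alpha<1$, and write $U_G(B)=G^{-1}\sum_g u(\alpha,A_g,B)$. Since $P\to M>0$, there are random numbers $c_G\ge1$ with $c_G\to1$ almost surely and $c_G^{-1}M\le P\le c_GM$. Lemma 1(c) gives
$$
c_G^{-1}U_G(M)\le U_G(P)\le c_GU_G(M).
$$
Here $U_G(M)$ is an average of bounded i.i.d. variables. So $U_G(M)$, and with it $U_G(P)$, tends almost surely to $E\,u(\alpha,A_1,M)$. By the identity in Lemma 1(b), this is the first limit in (8). The same lemma gives $|H_G(\alpha)|\le p/\{\alpha(1-\alpha)\}$. The second limit therefore follows by bounded convergence, applied conditionally on $(\Sigma_1,\Sigma_2,\dots)$.

Substitute (7) and (8) into (1) and (2). With probability one, $\widehat R_1'$ and $R_1'$ both converge to $\rho$ at every rational point of $[0,1]$. By Lemma 2, both converge uniformly, and $\widehat\alpha_1^*=z(\widehat R_1')$ and $\alpha_1^*=z(R_1')$ both converge to $z(\rho)$. □

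*Remark* The conclusion is unchanged if $E_\Sigma H_G$ in (2) is also averaged over the $\Sigma_g$, as in the term $J_5$ of Hu et al. (2021, Sect. 5.5). Indeed, $EH_G(\alpha)\to H(\alpha)$ by bounded convergence for $0<\alpha<1$, and by (4) and $ET_G=p/G+(1-1/G)n\tau/r$ at the endpoints.

### 4.3 Proof of Theorem 3

(a) Let $K(\alpha)=G^{-1}\sum_gh(\alpha,\Sigma_g,\overline\Sigma)$. This function is continuous and strictly increasing, with $K(0)=0$ and $K(1)=\tau_G-p$. As $n\to\infty$, we have $A_g\to\Sigma_g$ almost surely, and hence $H_G\to K$ pointwise and $T_G\to\tau_G$. Also $E_\Sigma H_G\to K$ pointwise, by bounded convergence on $(0,1)$ and by (4) and (5) at the endpoints. Thus $\widehat R_1'$ and $R_1'$ both tend to $K-K(1)$, whose zero is $1$, and Lemma 2 applies.

(b) By Theorem 1, $R_1$ is increasing in this case. So (6) gives $0\le R_1(\alpha)\le p(p+1)/r\to0$. □

### 4.4 Proof of Theorem 4

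We use the second moments of the Wishart distribution and its inverse (Letac and Massam 2004). For symmetric $B$,
$$
E_\Sigma\operatorname{tr}\big[\{(A_g-\Sigma_g)B\}^2\big]=v(\Sigma_gB)/n. \tag{9}
$$
For $W\sim W_p(\Psi^{-1},n)$ with $n>p+3$,
$$
E\operatorname{tr}(W^{-2})=\frac{r\operatorname{tr}(\Psi^2)+(\operatorname{tr}\Psi)^2}{(r+1)r(r-2)},\qquad
E\{(\operatorname{tr}W^{-1})^2\}=\frac{2\operatorname{tr}(\Psi^2)+(r-1)(\operatorname{tr}\Psi)^2}{(r+1)r(r-2)}. \tag{10}
$$

Write $\widehat\Sigma_g-\Sigma_g=(A_g-\Sigma_g)-(1-\alpha)(A_g-P)$, where
$$
A_g-P=(\Sigma_g-\overline\Sigma)+\gamma(A_g-\Sigma_g)-\frac1G\sum_{k:\,k\ne g}(A_k-\Sigma_k).
$$
Independence and (9) give
$$
R_2(\alpha)=q-2\gamma q(1-\alpha)+a(1-\alpha)^2 .
$$
A product of two positive definite matrices has positive eigenvalues. Hence $b\ge0$, and both $a$ and $\widehat a$ are at least $\gamma^2q>0$. The formula for $\alpha_2^*$ follows.

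(a) By (9) and (10), $\|S_1\|^2$ and $\|S_1^{-1}\|^2$ are integrable. Let $M=E\Sigma_1$ and $W=M^{-1/2}S_1M^{-1/2}$. Then
$$
w(M,S_1^{-1})=p-2r\operatorname{tr}W^{-1}+r\{(r-1)\operatorname{tr}(W^{-2})-(\operatorname{tr}W^{-1})^2\}.
$$
Applying (3) and (10) given $\Sigma_1$, with $\Psi=M^{1/2}\Sigma_1^{-1}M^{1/2}$, we obtain
$$
E\,w(M,S_1^{-1})=E\operatorname{tr}\{(I-M\Sigma_1^{-1})^2\}=:\beta\ge0 .
$$

The average $G^{-1}\sum_gw(B,S_g^{-1})$ is a quadratic polynomial in the entries of $B$. Its finitely many coefficients are averages of integrable i.i.d. variables, so they converge almost surely to their means. Evaluating at $B=P\to M$ gives $\widehat b\to\beta$ almost surely. The same reasoning, with $\overline\Sigma\to M$, gives $b\to\beta$.

Since $|v(XY)|\le2\|X\|^2\|Y\|^2$, the strong law shows that the double sums in $a$ and $\widehat a$ are almost surely $O(G^2)$. They vanish after division by $G^3$. Thus $a$ and $\widehat a$ both tend to $\beta+q$, and both shrinkage parameters tend to $\beta/(\beta+q)$, almost surely.

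(b) Almost surely $P\to\overline\Sigma$, $rS_g^{-1}\to\Sigma_g^{-1}$ and $S_kS_g^{-1}\to\Sigma_k\Sigma_g^{-1}$. In particular, $r\,v(PS_g^{-1})=v(rPS_g^{-1})/r\to0$. Hence $a$ and $\widehat a$ both tend to
$$
b=\frac1G\sum_{g=1}^G\|I-\Sigma_g^{-1/2}\overline\Sigma\Sigma_g^{-1/2}\|^2>0 .
$$
Since $q\to0$, both shrinkage parameters tend to $1$. □
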